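# Localizing structured activations at the detection limit using compressive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study recovery of the support of a signal with known constant amplitude $\theta$ on $d$ sensors, from $n$ adaptively chosen unit-norm linear measurements with Gaussian noise of level $\sigma$. Detecting the presence of $\Delta$ active sensors requires, in general, $\theta/\sigma$ of order $\sqrt{d/(n\Delta^2)}$. We characterize the families of supports for which a constant multiple of this ratio also suffices to recover the support with fewer than $\Delta$ errors, for every $\Delta$ and every placement of the sensors, repetitions allowed. They are exactly the families whose incidence graphs do not contain arbitrarily good expanders, and for them a number of measurements polylogarithmic in $d$ is enough. Every semialgebraic family of shapes qualifies, although on some of these families passive measurements miss the limit by an arbitrarily large power of $d/\Delta$. For families of sign rank $D$, such as halfspaces, the worst-case constant is of order $D$, up to a factor $\log^{5/2}(2D)$. Finally, for every semialgebraic family and every fixed placement, we determine the threshold for exact recovery up to a factor $O(\sqrt{\log d})$.

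## 1. Introduction

Locating a weak signal is usually harder than noticing that it is present. For an unstructured positive vector with $k$ nonzero entries, recovering the support from compressive measurements needs an amplitude about $k$ times larger than detection does, even when the measurements are adaptive [3, 4]. Balakrishnan, Kolar, Rinaldo and Singh [5] found that this gap disappears when the support is a small contiguous block of a matrix. Adaptive measurements then locate the block as soon as it can be detected. They closed by asking for a characterization of the structures that adaptive sensing can exploit, and for results in the Hamming metric.

In this paper we determine which structures behave like the block. The question is natural in imaging and environmental monitoring, where the object may be a rotated rectangle, an ellipse or a thin curved plume, and the sensors need not lie on a grid. The search in [5] uses the fact that a block fits inside one cell of a coarse tiling. A thin strip across the image fits in no such cell.

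As an illustration, compare lines in the real plane with lines in finite projective planes. In both cases two points determine the support, so the families have the same VC dimension and obey the same cardinality bound. We will see that real lines can be localized at the detection limit wherever the sensors are placed, and that lines in finite planes cannot. The difference is that the incidence graph of a finite plane is an expander. Expanders turn out to be the only obstruction.

### 1.1. Our contributions

Our three theorems concern signals of known constant amplitude. We call $\sqrt{d/(n\Delta^2)}$ the detection limit at resolution $\Delta$.

Our first contribution (Theorem 1) is the characterization. We attach to each family a number $\kappa$ that measures the best expander it contains. If $\kappa$ is finite, then $O(\kappa^2)$ times the detection limit suffices for Hamming error below $\Delta$, on every sensor layout and with no logarithmic loss. If $\kappa$ is infinite, no constant multiple suffices on all layouts. All semialgebraic families have finite $\kappa$ (Proposition 1), and adaptivity is essential for the conclusion (Proposition 2).

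Our second contribution (Theorem 2) is the dependence on dimension. For supports cut out by one linear inequality in $D$ features, $O(D\log^{5/2}(2D))$ times the detection limit suffices on every layout, and order $D$ times the limit is necessary on some. The algorithm passes through $O(D)$ sensing subspaces, each chosen from the data. It measures all of them with only polylogarithmically more energy than one of them would take.

Our third contribution (Theorem 3) concerns exact recovery on a fixed layout. For every semialgebraic family, the threshold is given up to a factor $O(\sqrt{\log d})$ by a quadratic covering problem. Both terms in the block lower bound of [5] are instances of this formula.

Section 2 sets up the problem and reviews related work. Section 3 states the results and Section 4 proves the theorems. Section 5 treats unknown amplitudes and lists open questions. The remaining proofs are in the Appendix.

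**Notation:** We write $[d]=\{1,\dots,d\}$, $1_S$ for the indicator vector of $S$, $\triangle$ for symmetric difference, and $u(S)=\sum_{i\in S}u_i$. The Frobenius norm is $\|\cdot\|_F$. The symbol $\xi$ denotes a standard normal variable independent of the past. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

## 2. Background and problem setup

### 2.1. The measurement model

Let $\mathcal C$ be a family of at least two subsets of a domain $\mathcal X$. A *layout* is a list $x=(x_1,\dots,x_d)$ of sensor positions in $\mathcal X$, with repetitions allowed. The possible supports are
$$\mathcal C_x=\big\{\{i\in[d]:x_i\in T\}:T\in\mathcal C\big\}.$$
For an unknown $S^*\in\mathcal C_x$ we observe
$$y_t=\theta\langle 1_{S^*},X_t\rangle+\epsilon_t,\qquad \|X_t\|_2\le1,\qquad t=1,\dots,n,$$
where the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. The layout, $\theta>0$ and $\sigma$ are known, and we put $\rho=\theta^2/\sigma^2$. An *adaptive* scheme chooses $X_t$ as a randomized function of the past. A *passive* scheme draws all the $X_t$ in advance, from any distribution.

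The family is *semialgebraic* if it consists of the sections $\{z:(z,w)\in\Omega\}$ of a single set $\Omega$ given by a finite Boolean combination of polynomial inequalities. Rectangles, ellipsoids, tubes around curves of bounded degree, and unions of boundedly many such shapes are examples.

The family has *sign rank at most $D$* if, for every layout, there are vectors $v_i,w_S\in\mathbb R^D$ with $\langle w_S,v_i\rangle>0$ for $i\in S$ and $\langle w_S,v_i\rangle<0$ for $i\notin S$. Examples are halfspaces in $\mathbb R^{D-1}$, balls in $\mathbb R^{D-2}$, and positivity sets of the functions in any $D$-dimensional space containing the constants.

### 2.2. Detection

Define
$$\Lambda(\Delta)=\sqrt{\frac d{n\Delta^2}}.$$
Repeating the measurement $1_{[d]}/\sqrt d$ detects $\Delta$ active sensors once $\theta/\sigma\ge C\Lambda(\Delta)$. This order cannot be improved by adaptivity, either for unstructured supports [3] or for blocks [5]. We use it as the benchmark for all families.

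### 2.3. Support recovery

For $1\le\Delta\le d$, the minimax risk is
$$R(\Delta)=\inf\ \max_{S\in\mathcal C_x}\mathbb P_S\big(|\widehat S\triangle S|\ge\Delta\big),$$
where the infimum is over adaptive schemes and estimators $\widehat S\subseteq[d]$. The case $\Delta=1$ is exact recovery.

We say that $\mathcal C$ *attains the detection limit* if there is a constant $K$ such that, for every layout, every $\Delta$ and all sufficiently large $n$, the condition $\theta/\sigma\ge K\Lambda(\Delta)$ implies $R(\Delta)\le1/4$.

### 2.4. Related work

Earlier work on adaptive compressive sensing treats particular structures. Table 1 gives representative rates. Trees [23] and clusters with small cuts [19] have also been studied.

*Table 1. Sufficient $\theta/\sigma$ for adaptive exact recovery, up to constants. The references give the precise assumptions.*

| Supports | Rate | Source |
|---|---|---|
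| All sets of size $k$ | $\sqrt{d\log k/n}$ | [20] |
| Contiguous $k_1\times k_2$ blocks | $\Lambda(k_1k_2)+\widetilde O\big((n\min(k_1,k_2))^{-1/2}\big)$ | [5] |
| $j$ disjoint intervals or stars of size $k$, sparse regime | $\Lambda(k)\sqrt{\log(jk)}$ | [9] |

General strategies that reduce posterior uncertainty appear in [8, 21]. An entropy analysis of such a strategy pays for $\log|\mathcal C_x|$ bits. To avoid this factor we use a square-root potential of the kind used by Kearns and Mansour [18] for decision trees.

The geometric facts behind Proposition 1 are known. Semialgebraic relations have large homogeneous rectangles [2] and admit cuttings [10, 11]. Alon, Moran and Yehudayoff [1], building on Forster [15], showed that regular expanders have large sign rank. To our knowledge these facts have not been connected with adaptive sensing.

Rescaling the data and peeling off confidently labeled points is a standard way to learn halfspaces [7, 13, 17]. Our rescaling is a relative version of the leverage-reducing reweighting of Cohen et al. [12], applied on a dyadic schedule in the manner of Bentley and Saxe [6]. The additional step is to reuse noisy measurements across rescalings. The formula in Theorem 3 combines Hegedűs's extended teaching dimension [16] with the discrete modulus of Duffin [14].

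## 3. Main results

### 3.1. Support recovery at the detection limit

A *configuration* is a layout $x$, say of $m$ sensors, together with a distribution on $\mathcal C_x$ that is not a point mass. Draw $S$ from this distribution and write
$$Z=1_S,\qquad p=\mathbb EZ,\qquad r_i=\min(p_i,1-p_i),\qquad r=\sum_ir_i.$$
Thus $r$ is the expected Hamming error of the *majority set* $\{i:p_i>1/2\}$. The *discrepancy* of the configuration is
$$\frac1r\max_{a\in[-1,1]^m}\mathbb E\,|\langle a,Z-p\rangle|.\tag{3.1}$$

A configuration is *balanced* if $\max_ir_i\le2\min_ir_i$. A balanced configuration with discrepancy at most $\delta$ is a *$\delta$-expander*. This is the mixing form of expansion. For example, a biregular incidence matrix with density at most $1/2$ and top singular values $\sigma_1\ge\sigma_2$ gives a $(\sigma_2/\sigma_1)$-expander, by Cauchy–Schwarz.

Let $\kappa=\kappa(\mathcal C)$ be the supremum of the reciprocal of (3.1) over balanced configurations. Let $\bar\kappa$ be the same supremum over all configurations. Since (3.1) is at most $2$, we have $1/2\le\kappa\le\bar\kappa$.

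The upper bound rests on the following procedure. Its prior is removed afterwards by a minimax argument.

> **Algorithm 1.** *Input:* a prior on $\mathcal C_x$ and a tolerance $\Delta$. Put $\ell=\log(2d/\Delta)$, and compute $p,r_i,r$ from the current posterior.
>
> While $r>\Delta/24$:
>
> 1. For $j\ge0$ let $J_j=\{i:2^{j-1}r/d<r_i\le2^jr/d\}$. Choose $J=J_j$ to maximize $\sum_{i\in J_j}r_i\big/\max(2^{-j/4},1/\ell)$.
> 2. Choose $a\in[-1,1]^J$ to maximize $\mathbb E|\langle a,Z-p\rangle|$.
> 3. Measure once with $X=a/\sqrt{|J|}$. Update the posterior using only the bit $B=\operatorname{sign}(y-\theta\langle p,X\rangle)$.
>
> *Output:* the majority set.

**Theorem 1.** *Fix $0<\alpha\le1/4$.*

1. *Suppose $\mathcal C$ contains a $\delta$-expander with $\delta\le1/64$. Then there are a layout and a tolerance $\Delta\in[1,d]$ such that, for every $n$, we have $R(\Delta)\ge1/2$ whenever*
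$$\frac\theta\sigma\le\frac{\Lambda(\Delta)}{64\,\delta}.$$
2. *Conversely, suppose $\kappa<\infty$. For every layout and every $\Delta\in[1,d]$, we have $R(\Delta)\le\alpha$ whenever $n\ge C\kappa^2\log^3(2d/\Delta)\log(1/\alpha)$ and*
$$\frac\theta\sigma\ge C\kappa^2\Lambda(\Delta)\sqrt{\log(1/\alpha)}.$$

*In particular, $\mathcal C$ attains the detection limit if and only if $\kappa(\mathcal C)<\infty$.*

The next two results show that the criterion holds for geometric shapes, and that passive schemes cannot match it.

**Proposition 1.** *Every semialgebraic family has $\bar\kappa<\infty$. Every family of sign rank at most $D$ has $\bar\kappa\le2D$.*

**Proposition 2.** *For each integer $m\ge1$ there are a semialgebraic family in $[0,1]^{m+1}$ and a constant $c_m>0$ with the following property. Fix $0<\varepsilon\le2^{-m}$, take a sufficiently fine regular grid as the layout, and put $\Delta=\varepsilon d/2$. If*
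$$\frac\theta\sigma\le c_m\Big(\frac d\Delta\Big)^{m/2}\Lambda(\Delta),$$
*then every passive scheme has $\mathbb P_S(|\widehat S\triangle S|\ge\Delta)\ge1/4$ for some support $S$.*

**Remarks:**

- For a fixed semialgebraic family and $n$ at least a constant times $\log^3(2d)$, the Hamming error is of order at most $(\sigma/\theta)\sqrt{d/n}$. This is the accuracy with which the constant measurement estimates the single number $|S^*|$.
- A projective plane of order $q$ has $\sigma_2/\sigma_1=\sqrt q/(q+1)$. Hence the lines of all finite planes together form a family that does not attain the detection limit. Real lines attain it by Proposition 1.
- The power $\kappa^2$ cannot be lowered. The sets of at most $k$ points in an infinite domain have $\kappa=O(\sqrt k)$, by Khintchine's inequality with one random sign for each distinct position. The lower bound in Section 4.2 shows that they require order $k$ times the detection limit.

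### 3.2. Support recovery in high dimensions

For sign rank $D$, Theorem 1 and Proposition 1 give a constant of order $D^2$. We now describe a procedure that reduces it to nearly $D$.

Since $\mathcal C_x$ is finite, we may perturb the vectors $v_i$, without changing any sign, so that every $D$ of them are linearly independent. Let $\zeta=2\cdot1_{S^*}-1$ be the vector of labels.

Fix a set $U$ of sensors, and regard all vectors as indexed by $U$. For weights $s\in[0,\infty)^U$ with at least $D$ nonzero entries, define the $D$-dimensional space
$$V(s)=\big\{(s_i\langle w,v_i\rangle)_{i\in U}:w\in\mathbb R^D\big\}.$$
Let $P(s)$ be the orthogonal projector onto $V(s)$. Its diagonal entries are the *leverages* of $s$. They sum to $D$.

For a subset $A$ of the support of $s$, define $s'=\operatorname{Cap}(s,A,\tau')$ by $s_i'=s_ie^{-\lambda_i/2}$ on $A$ and $s_i'=0$ elsewhere, where $\lambda\in[0,\infty)^A$ minimizes
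$$\log\det\Big(\sum_{i\in A}s_i^2e^{-\lambda_i}v_iv_i^{\mathsf T}\Big)+\tau'\sum_{i\in A}\lambda_i.\tag{3.2}$$
Lemma 2 below shows that this operation brings all leverages down to at most $\tau'$.

> **Algorithm 2.** *Input:* a set $U$ of $m\ge2D$ sensors and a noise level $\nu>0$. Put $\tau=2D/m$, $L=\lceil\log_2(8D)\rceil$, $A=U$, $s^{-1}=1_U$ and $F=G=0\in\mathbb R^U$.
>
> For $t=0,1,2,\dots$, while $|A|>m/2$:
>
> 1. *Rebuild.* For each $l\in\{0,\dots,L\}$ such that $2^{L-l}$ divides $t$, in increasing order, set $s^l=\operatorname{Cap}(s^{l-1},A,\tau(1+l/L))$ and $P_l=P(s^l)$. Take fresh measurements to form
> $$h_l=P_l(I-P_{l-1})\cdots(I-P_0)\zeta+\nu e_l,\qquad e_l\sim N(0,P_l).$$
> 2. *Select.* With $h=\sum_{l=0}^Lh_l$, choose a nonzero $f\in V(s^L)$ maximizing $\langle f,h\rangle/\|f\|_1$. Scale it so that $\|f\|_\infty=1$.
> 3. *Vote.* Add $f_i$ to $F_i$ and $|f_i|$ to $G_i$. Remove from $A$ each sensor with $G_i\ge1$, and give it the label $\operatorname{sign}F_i$, breaking ties arbitrarily.
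>
> *Output:* labels for at least half of $U$.

The full procedure applies Algorithm 2 repeatedly to the unlabeled sensors. When fewer than $2D$ remain, it measures them one at a time.

**Theorem 2.** *Fix $0<\alpha\le1/4$.*

1. *Let $\mathcal C$ be the halfspaces in $\mathbb R^{D-1}$, with $D\ge3$. For all $\Delta\ge D$ and $d\ge48\Delta$, there is a layout of $d$ sensors on which $R(\Delta)\ge1/2$ whenever*
$$\frac\theta\sigma\le\frac{D}{384}\Lambda(\Delta).$$
2. *Conversely, let $\mathcal C$ have sign rank at most $D$. For every layout and every $\Delta\in[1,d]$, we have $R(\Delta)\le\alpha$ whenever $n\ge CD^2\log(2d)\log(1/\alpha)$ and*
$$\frac\theta\sigma\ge CD\log^{5/2}(2D)\,\Lambda(\Delta)\sqrt{\log(1/\alpha)}.$$

**Remarks:**

- There is no margin assumption, and the sensors may be arbitrarily clustered. The logarithmic gap between the two amplitude bounds depends only on $D$.
- Measuring $P_L\zeta$ afresh in every iteration would give a constant of order $D^{3/2}$, up to logarithms. Step 1 measures only the change from the previous level. It never applies a new projector to old noise, so the noise stays controlled even though later subspaces depend on it.

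### 3.3. Exact recovery on a fixed layout

Fix a layout with $N=|\mathcal C_x|\ge2$. Define its *modulus* by
$$M=\max_{A\subseteq[d]}\ \min\big\{\|u\|_2^2:\ u\ge0,\ \ u(S\triangle A)\ge1\text{ for all but at most one }S\in\mathcal C_x\big\}.$$
The inner problem asks for one weighting of the sensors that detects the deviation from a reference set $A$ of every support but one.

**Theorem 3.** *Fix $0<\alpha\le1/4$.*

1. *For every family, if $\theta/\sigma<\frac12\sqrt{M/n}$, then $R(1)\ge1/4$.*
2. *Conversely, if $\bar\kappa<\infty$, then $R(1)\le\alpha$ whenever $n\ge C\bar\kappa^2\log N\log(1/\alpha)$ and*
$$\frac\theta\sigma\ge C\bar\kappa\sqrt{\frac{M\log N\log(1/\alpha)}n}.$$

**Remarks:**

- A semialgebraic family has finite VC dimension, so $\log N=O(\log 2d)$. Its threshold is therefore $\sqrt{M/n}$ up to a factor $O(\sqrt{\log 2d})$, on every layout.
- Consider $k_1\times k_2$ blocks in a matrix at least twice as large in each direction. Taking $A=\emptyset$ and using disjoint blocks gives $M\ge cd/(k_1k_2)^2$. Taking $A$ to be a block and shifting it by one step gives $M\ge1/(2\min(k_1,k_2))$. These are the two terms of the adaptive lower bound in [5].

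## 4. Proofs of main results

We use two standard facts. First, by averaging repeated measurements and adding independent noise if needed,
$$\langle u,1_{S^*}\rangle+\nu\xi\quad\text{can be obtained from at most}\quad1+\frac{\|u\|_2^2}{\rho\nu^2}\quad\text{measurements.}\tag{4.1}$$
Second, let $\mathbb P_z$ be the law of the data under the signal $\theta z$, for any $z\in\mathbb R^d$. The chain rule for Kullback–Leibler divergence and Pinsker's inequality give, for every adaptive scheme,
$$\operatorname{TV}(\mathbb P_z,\mathbb P_{z'})^2\le\frac\rho4\,\mathbb E_z\sum_t\langle X_t,z-z'\rangle^2.\tag{4.2}$$

All three upper bounds use the following reduction, proved in the Appendix.

**Lemma 1.** *Let $n_0\ge1$ and $0<\alpha\le1/4$. Suppose that for every prior on $\mathcal C_x$ some procedure uses at most $n_0$ measurements in expectation and has $\mathbb P(|\widehat S\triangle S^*|\ge\Delta/3)\le1/8$. Then $R(\Delta)\le\alpha$ for $n\ge Cn_0\log(1/\alpha)$.*

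We also write $\psi(t)=\mathbb E\operatorname{sign}(t+\xi)$. This function is odd and increasing. It satisfies $\psi(t)\ge ct/(1+t)$ for $t\ge0$, and $\psi'\ge c$ on $[-1,1]$.

### 4.1. Proof of Theorem 1

**Proof of the lower bound:** We use Grothendieck's factorization theorem [22]. If a real bilinear form in finitely many variables satisfies $|\beta(\phi,a)|\le\|\phi\|_\infty\|a\|_\infty$, then there are probability vectors $f,g$ with
$$|\beta(\phi,a)|\le2\Big(\sum_Sf_S\phi_S^2\Big)^{1/2}\Big(\sum_ig_ia_i^2\Big)^{1/2}.\tag{4.3}$$

Take a $\delta$-expander with $m$ sensors and distribution $\pi$, and put $q=\min_ir_i$. Repeating all sensors equally often leaves (3.1) unchanged, so we may assume $qm\ge4$. The form $\mathbb E[\phi_S\langle a,Z-p\rangle]$ is bounded by $2\delta qm\|\phi\|_\infty\|a\|_\infty$. Divide by $2\delta qm$, apply (4.3), and define
$$\mathcal I=\{S:f_S\le2\pi(S)\},\qquad J=\{i:g_i\le2/m\}.$$
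Then $\pi(\mathcal I)\ge1/2$ and $|J|\ge m/2$. Our layout consists of the $d=|J|$ sensors in $J$. Our prior is $\pi$ conditioned on $\mathcal I$, and our tolerance is $\Delta=qd/2\ge1$.

For $a$ supported on $J$, take $\phi_S=\mathbb I\{S\in\mathcal I\}\langle a,1_S-p\rangle$. The factorization gives
$$\mathbb E\phi_S^2\le4\delta qm\,(2\mathbb E\phi_S^2)^{1/2}(2/m)^{1/2}\|a\|_2.$$
Consequently
$$\mathbb E\big[\langle a,Z-p\rangle^2\,\big|\,\mathcal I\big]\le128\delta^2q^2m\|a\|_2^2\le\lambda\|a\|_2^2,\qquad\lambda:=\frac{1024\,\delta^2\Delta^2}d.\tag{4.4}$$

Restrict all vectors to $J$. For any fixed $z\in\{0,1\}^J$,
$$\|Z-z\|_1=\|p-z\|_1+\langle1-2z,Z-p\rangle,\qquad\|p-z\|_1\ge qd=2\Delta.$$
By (4.4) and Markov's inequality, the prior probability of $\|Z-z\|_1<\Delta$ is at most $\lambda d/\Delta^2\le1/4$. An estimator run on data from $\mathbb P_p$ is independent of $Z$, so it succeeds with probability at most $1/4$.

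By (4.2), (4.4) and Jensen's inequality, the prior mean of $\operatorname{TV}(\mathbb P_p,\mathbb P_Z)$ is at most $\frac12\sqrt{n\rho\lambda}$. This is at most $1/4$ under the stated bound on $\theta/\sigma$. The success probability on the true data is therefore at most $1/2$.

**Proof of the upper bound:** Put $\Delta_0=\Delta/24$. When Algorithm 1 stops, its posterior expected error is at most $\Delta_0$, so the error condition of Lemma 1 holds. It remains to bound the expected number of rounds.

*The selected level.* Fix a round and condition on the past. Sensors outside all the sets $J_j$ contribute at most $r/2$ to $r$. Nonempty levels have $j<\log_2(d/r)\le C\ell$, and $\max(2^{-j/4},1/\ell)$ sums to at most $C$ over this range. The selected level therefore satisfies
$$b:=\sum_{i\in J}r_i\ge cr\max(2^{-j/4},1/\ell).\tag{4.5}$$
Put $q=2^{j-1}r/d$. Then $q<r_i\le2q$ on $J$, and $|J|\le b/q$.

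*Information in one bit.* The configuration on $J$ is balanced, so $W=\langle a,Z-p\rangle$ satisfies $\mathbb E|W|\ge b/\kappa$. The recorded bit is $B=\operatorname{sign}(W+\nu\xi)$ with $\nu^2=|J|/\rho$. Since $t^2/(1+t)$ is convex and increasing on $[0,\infty)$, Jensen's inequality gives
$$\mathbb E[WB]=\mathbb E[W\psi(W/\nu)]\ge c\,\frac{(b/\kappa)^2}{\nu+b/\kappa}\ge cb\gamma,\qquad\gamma:=\min\Big(\frac1\kappa,\frac b{\kappa^2\nu}\Big).$$
For $i\in J$ let $t_i=|\mathbb P(B=1\mid Z_i=1)-\mathbb P(B=1\mid Z_i=0)|$. We have $\mathbb E[WB]=\sum_{i\in J}a_i\operatorname{Cov}(Z_i,B)$ and $|\operatorname{Cov}(Z_i,B)|=2p_i(1-p_i)t_i$. Hence $\sum_{i\in J}r_it_i\ge cb\gamma$, and by Cauchy–Schwarz
$$\sum_{i\in J}r_it_i^2\ge cb\gamma^2.\tag{4.6}$$

*Two potentials.* Let $\mathrm h$ be the binary entropy function, and define
$$\Phi=\sum_i\sqrt{p_i(1-p_i)},\qquad H=\sum_i\mathrm h(p_i).$$
Primes denote values after the update. By concavity, no summand increases in expectation. For $i\in J$, Bayes' rule and the standard bound on the Hellinger affinity give
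$$\mathbb E\sqrt{p_i'(1-p_i')}=\sqrt{p_i(1-p_i)}\sum_{\beta=\pm1}\sqrt{\mathbb P(B=\beta\mid Z_i=1)\,\mathbb P(B=\beta\mid Z_i=0)}\le\sqrt{p_i(1-p_i)}\,\Big(1-\frac{t_i^2}2\Big).$$
Pinsker's inequality gives $\mathrm h(p_i)-\mathbb E\,\mathrm h(p_i')=I(Z_i;B)\ge2p_i(1-p_i)t_i^2$. Combining these with (4.6),
$$\Phi-\mathbb E\Phi'\ge\frac{cb\gamma^2}{\sqrt q},\qquad H-\mathbb EH'\ge cb\gamma^2.\tag{4.7}$$

*Rounds with $\gamma<1/\kappa$.* Here $\gamma^2\ge\rho bq/\kappa^4$. By (4.5) and (4.7),
$$\Phi-\mathbb E\Phi'\ge\frac{c\rho b^2\sqrt q}{\kappa^4}\ge\frac{c\rho\,r^{5/2}}{\kappa^4\sqrt d}.$$
Put $\varphi=\Phi/\sqrt{d\Delta_0}$. Since $\Phi\le\sqrt{dr}$ and $r>\Delta_0$, we have $(1+\varphi)^2\le4r/\Delta_0$. The map $\varphi\mapsto\varphi/(1+\varphi)$ is concave and increasing, so $\varphi/(1+\varphi)$ is a supermartingale with values in $[0,1]$. In a round of this type its expected decrease is at least
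$$\frac{\varphi-\mathbb E\varphi'}{(1+\varphi)^2}\ge\frac{c\rho\,r^{3/2}\Delta_0^{1/2}}{\kappa^4d}\ge\frac{c\rho\Delta^2}{\kappa^4d}.$$
The expected number of such rounds is thus at most $C\kappa^4d/(\rho\Delta^2)$.

*Rounds with $\gamma=1/\kappa$.* Here (4.5) and (4.7) give $H-\mathbb EH'\ge cr/(\kappa^2\ell)$. Also $H\le d\,\mathrm h(r/d)\le r\log(ed/r)\le Cr\ell$. So the supermartingale $\log(\Delta_0+H)$ decreases in expectation by at least $c/(\kappa^2\ell^2)$. Its range has length at most $C\ell$. The expected number of such rounds is thus at most $C\kappa^2\ell^3$.

Each round uses one measurement. Lemma 1, with $n_0=C\kappa^2\ell^3+C\kappa^4d/(\rho\Delta^2)$, completes the proof. ∎

### 4.2. Proof of Theorem 2

**Proof of the lower bound:** We embed a sparse recovery problem of the type studied in [4]. Let $k=\lfloor(D-1)/2\rfloor\ge D/4$, and place finitely many sites on the curve $(t,t^2,\dots,t^{D-1})$. Any $k$ of them can be cut off by a halfspace, using the polynomial $\varepsilon-\prod_{j=1}^k(t-t_j)^2$ with small $\varepsilon>0$.

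Put $b=\lceil2\Delta/k\rceil\le3\Delta/k$ and $m=\lfloor d/(kb)\rfloor$. Then $m\ge16$ and $m\ge d/(2kb)$. Use $k$ groups of $m$ sites, with $b$ sensors at each site. Put any remaining sensors at one further site, which is never active. The prior activates one uniformly chosen site in each group, independently.

Call a group *found* if $\widehat S$ makes fewer than $b$ errors in it. A given $\widehat S$ finds the group for at most one choice of its active site.

Let $E_g$ be the sum over $t$ of the squared norm of $X_t$ restricted to group $g$. At most $k/8$ groups have $E_g>8n/k$. Fix $g$ and the active sites of the other groups, and halt the scheme just before $E_g$ would exceed $8n/k$. Compare each choice of site with the signal in which group $g$ is empty. By (4.2) and Cauchy–Schwarz, the average total variation distance for the halted scheme is at most
$$\Big(\frac\rho4\cdot\frac bm\cdot\frac{8n}k\Big)^{1/2}\le\frac{6\,\theta/\sigma}{k\Lambda(\Delta)}\le\frac1{16}.$$
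Therefore $\mathbb P(g\text{ is found and }E_g\le8n/k)\le1/m+1/16\le1/8$.

The expected number of found groups is at most $k/4$. With probability at least $1/2$, at least $k/2$ groups are not found, and the error is then at least $kb/2\ge\Delta$.

**Proof of the upper bound:** The following lemma, proved in the Appendix, shows that removing a few sensors and restoring the leverage bound moves the sensing subspace only slightly.

**Lemma 2.** *Let $s$ have support $A_0\supseteq A$, with $|A|\ge D$ and $\tau'>D/|A|$. Then $s'=\operatorname{Cap}(s,A,\tau')$ exists, has support $A$, and has leverages at most $\tau'$. If the leverages of $s$ are at most $\tau''<\tau'$, then*
$$\|P(s')(I-P(s))\|_F^2\le\frac{\tau'\tau''}{\tau'-\tau''}\,|A_0\setminus A|.$$

The lemma applies to every rebuild in Algorithm 2, because $|A|>m/2\ge D$ and every cap is at least $\tau=2D/m$. We now analyze one run of the algorithm.

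*Number of iterations.* All leverages of $s^0,\dots,s^L$ are at most $2\tau$. For $f\in V(s^L)$ this gives $\|f\|_\infty^2\le2\tau\|f\|_2^2\le2\tau\|f\|_\infty\|f\|_1$, and hence
$$\|f\|_\infty\le2\tau\|f\|_1,\qquad\|f\|_2\le\sqrt{2\tau}\,\|f\|_1.\tag{4.8}$$
Level $L$ is rebuilt in every iteration, so the selected $f$ is supported on $A$. Thus every $G_i$ stays below $2$. By (4.8), each iteration adds at least $m/(4D)$ to $\sum_iG_i$. There are therefore fewer than $8D\le2^L$ iterations. Level $0$ is built once, and there are at most $2^{L+1}\le32D$ rebuilds in total.

*Number of measurements.* Write $K_l=P_l(I-P_{l-1})\cdots(I-P_0)$, with $K_0=P_0$. To form $h_l$, take an orthonormal basis $b_1,\dots,b_D$ of $V(s^l)$. Use the values $\langle K_l^{\mathsf T}b_j,\zeta\rangle+\nu\xi_j$ as the coordinates of $h_l$ in this basis. By (4.1), this takes at most $D+4\|K_l\|_F^2/(\rho\nu^2)$ measurements.

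We have $\|K_0\|_F^2=D$. For $l\ge1$, let $T$ be the set of sensors removed since level $l-1$ was last built. Lemma 2 gives
$$\|K_l\|_F^2\le\|P_l(I-P_{l-1})\|_F^2\le4L\tau|T|.$$
If $t$ is an even multiple of $2^{L-l}$, then level $l-1$ has just been rebuilt and $T$ is empty. If $t$ is an odd multiple, then $T$ consists of the sensors removed in the preceding $2^{L-l}$ iterations. For fixed $l$ these sets are disjoint, so level $l$ contributes at most $4L\tau m=8LD$ in total. One run therefore uses at most
$$CD^2+\frac{CDL^2}{\rho\nu^2}\quad\text{measurements.}\tag{4.9}$$

*Noise.* The matrices $K_l$ telescope:
$$\sum_{l=0}^LK_l=I-(I-P_L)\cdots(I-P_0).$$
Whenever a level is rebuilt, all higher levels are rebuilt too, so this identity applies to the stored vectors $h_l$ in every iteration. For $f\in V(s^L)$ we have $f^{\mathsf T}(I-P_L)=0$, and so
$$\langle f,h-\zeta\rangle=\nu\sum_{l=0}^L\langle f,e_l\rangle.$$

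Conditionally on the past, each noise vector $e$ is Gaussian. Its coordinate variances are at most $2\tau$ and sum to $D$. Let $\bar e$ retain the coordinates of $e$ that exceed $u\sqrt{2\tau}$ in absolute value, and let $Q^2$ be the sum of $\|\bar e\|_2^2$ over all rebuilds. With $u=C\sqrt L$,
$$\mathbb EQ^2\le32D^2\,\mathbb E\big[\xi^2\,\mathbb I\{|\xi|>u\}\big]\le1.$$
For every vector $f$ we have $|\langle f,e\rangle|\le u\sqrt{2\tau}\|f\|_1+Q\|f\|_2$. By (4.8), simultaneously for all iterations and all $f\in V(s^L)$,
$$|\langle f,h-\zeta\rangle|\le\eta\|f\|_1,\qquad\eta:=\nu(L+1)\sqrt{2\tau}\,(u+Q).\tag{4.10}$$
This inequality holds pathwise, so it is valid although $V(s^L)$ depends on earlier noise.

*Errors.* The vector $f^*=(s_i^L\langle w_{S^*},v_i\rangle)_i$ belongs to $V(s^L)$ and satisfies $\langle f^*,\zeta\rangle=\|f^*\|_1>0$. Applying (4.10) to $f^*$ and to the selected $f$ gives $\langle f,\zeta\rangle\ge(1-2\eta)\|f\|_1$. Equivalently,
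$$\sum_{i:\,f_i\zeta_i<0}|f_i|\le\eta\|f\|_1.$$
The wrong votes therefore have total weight at most $\eta\sum_iG_i\le2m\eta$. A mislabeled sensor has received wrong votes of weight at least $1/2$. Hence the expected number of wrong labels is at most
$$4m\,\mathbb E\eta\le C\nu L^{3/2}\sqrt{Dm}.\tag{4.11}$$

*Summing over runs.* If $m<2D$, we label each sensor by the sign of $\zeta_i+\nu\xi_i$. This makes at most $m\nu$ errors in expectation, so (4.9) and (4.11) hold in this case too.

Run $j=0,1,\dots$ starts with at most $2^{-j}d$ sensors, and there are at most $1+\log_2d$ runs. In run $j$ use
$$\nu_j=\frac{c\,\Delta\,2^{j/4}}{L^{3/2}\sqrt{Dd}}.$$
For small $c$, the bounds (4.11) sum to at most $\Delta/24$. The bounds (4.9) sum to at most
$$n_0=CD^2\log(2d)+\frac{CD^2L^5d}{\rho\Delta^2}.$$
Markov's inequality and Lemma 1 complete the proof. ∎

### 4.3. Proof of Theorem 3

**Proof of the lower bound:** Suppose a scheme has error probability below $1/4$ on every support. Fix $A\subseteq[d]$, run the scheme on the signal $\theta1_A$, and define
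$$u_i=2\Big(\rho\,\mathbb E_A\sum_tX_{t,i}^2\Big)^{1/2}.$$
Then $\|u\|_2^2\le4n\rho$. By (4.2) and Minkowski's inequality, $\operatorname{TV}(\mathbb P_A,\mathbb P_S)\le u(S\triangle A)/4$.

If $u(S\triangle A)<1$, it follows that $\mathbb P_A(\widehat S=S)>1/2$. This can hold for at most one $S$, so $u$ is feasible for $A$. Since $A$ was arbitrary, $M\le4n\rho$.

**Proof of the upper bound:** Fix a prior. We stop once some support has posterior probability at least $7/8$, and output it.

Before that time, let $A$ be the majority set and let $u$ be feasible for $A$ with $\|u\|_2^2\le M$. Put $Y=u(S\triangle A)$, with $S$ drawn from the posterior. Let $t$ be the least number with $\mathbb P(Y\le t)\ge7/8$. At most one support has $Y<1$, so $t\ge1$. Also $\mathbb P(Y\ge t)\ge1/8$.

We claim that there is $a\in[-1,1]^d$ such that $W=\sum_{i\in S\triangle A}a_iu_i$ satisfies
$$\operatorname{Var}\psi(W/t)\ge c/\bar\kappa^2.\tag{4.12}$$

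If $\mathbb P(Y\le t/2)\ge1/4$, take $W=Y$. Then $\psi(W/t)$ is at most $\psi(1/2)$ with probability at least $1/4$, and at least $\psi(1)$ with probability at least $1/8$. This gives (4.12).

Otherwise, condition on the event $\mathcal E=\{Y\le t\}$. Then $\mathbb E[Y\mid\mathcal E]\ge t/4$. Because $A$ is the majority set, $q_i=\mathbb P(i\in S\triangle A\mid\mathcal E)$ is at most $4/7$. Therefore $\sum_iu_i\min(q_i,1-q_i)\ge t/8$.

Apply the definition of $\bar\kappa$ to the conditional distribution, with sensor $i$ repeated in proportion to $u_i$. For irrational weights, pass to a limit. This yields $a$ for which $W$ has conditional mean absolute deviation at least $t/(8\bar\kappa)$. On $\mathcal E$ we have $|W|\le t$. Since $\psi'\ge c$ on $[-1,1]$ and $\mathbb P(\mathcal E)\ge7/8$, we again obtain (4.12).

The variable $W$ is an affine function of $1_S$ whose coefficients have squared norm at most $M$. By (4.1), the bit $B=\operatorname{sign}(W+t\xi)$ costs at most $1+M/\rho$ measurements. Pinsker's inequality gives
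$$I(S;B)\ge\tfrac12\operatorname{Var}\psi(W/t)\ge c/\bar\kappa^2.$$
We update the posterior with this bit and repeat. The initial entropy is at most $\log N$, so the expected number of rounds is at most $C\bar\kappa^2\log N$. Lemma 1 with $\Delta=1$ completes the proof. ∎

## 5. Extensions and discussion

The theorems above assume a known constant amplitude, whereas [5] allows unknown entries bounded below by $\theta_{\min}$. The approximate localization step of [5] extends to all semialgebraic families in that model.

**Proposition 3.** *Let $\mathcal C$ be semialgebraic and let $0<\eta<1$. There is a constant $C'=C'(\mathcal C,\eta)$ with the following property, on every layout and for every $0<\alpha\le1/4$. Suppose the signal has support $S^*\in\mathcal C_x$ of known size $k\ge1$, and that its entries on $S^*$ are unknown but at least a known $\theta_{\min}>0$. If*
$$n\ge C'\log(2d)\log(1/\alpha)\qquad\text{and}\qquad\frac{\theta_{\min}}\sigma\ge C'\Lambda(k)\sqrt{\log(1/\alpha)},$$
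*then an adaptive scheme achieves $|\widehat S\triangle S^*|<\eta k$ with probability at least $1-\alpha$.*

Several questions remain open. We do not have a necessary and sufficient condition for unknown amplitudes. The procedures behind Theorems 1 and 3 work with the full posterior, and we make no claim about their running time. We also do not know whether the logarithms of $D$ in Theorem 2 are needed.

## Appendix A: Additional technical results

### A.1. Proof of Lemma 1

Stop each procedure after $\lceil16n_0\rceil$ measurements. By Markov's inequality, its Bayes failure probability is then at most $3/16$.

The vectors of failure probabilities of randomized procedures with this budget form a convex subset of $\mathbb R^{\mathcal C_x}$. If this set missed the orthant $\{z:z_S<1/4\text{ for all }S\}$, a separating hyperplane would give a prior with Bayes failure probability at least $1/4$. Hence one procedure fails with probability below $1/4$ on every support.

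Run this procedure $\lceil C\log(1/\alpha)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\alpha$, more than half of the outputs are at distance less than $\Delta/3$ from $S^*$. Return any output at distance less than $2\Delta/3$ from more than half of the outputs. On the stated event such an output exists, and it is at distance less than $\Delta$ from $S^*$. ∎

### A.2. Proof of Lemma 2

Every $D$ of the vectors $v_i$ are independent. Keeping only the terms with the $D$ smallest $\lambda_i$ in the determinant shows that (3.2) is at least $(\tau'-D/|A|)\sum_i\lambda_i$ minus a constant independent of $\lambda$. A minimizer therefore exists.

Write $P=P(s)$ and $P'=P(s')$. The derivative of (3.2) in $\lambda_i$ is $\tau'-P'_{ii}$. Thus $P'_{ii}\le\tau'$ for all $i$, with equality on $J=\{i\in A:\lambda_i>0\}$.

Let $T=A_0\setminus A$. For $i\in A\setminus J$ the weight is unchanged, while $\sum_js_j^2v_jv_j^{\mathsf T}$ has decreased in the semidefinite order. Hence $P'_{ii}\ge P_{ii}$ for these $i$. Both projectors have trace $D$, so
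$$(\tau'-\tau'')|J|\le\sum_{i\in J}(P'_{ii}-P_{ii})\le\sum_{i\in T}P_{ii}\le\tau''|T|.$$

Let $\Gamma$ and $\Gamma'$ be the matrices with rows $s_iv_i^{\mathsf T}$ and $s_i'v_i^{\mathsf T}$. After a change of basis in $\mathbb R^D$ we may assume $\Gamma^{\mathsf T}\Gamma=I$. Then $P=\Gamma\Gamma^{\mathsf T}$ and $P_{ii}=s_i^2\|v_i\|_2^2$. Since $(I-P')\Gamma'=0$,
$$\|P'(I-P)\|_F^2=D-\operatorname{tr}(PP')=\|(I-P')\Gamma\|_F^2\le\|\Gamma-\Gamma'\|_F^2\le\sum_{i\in T\cup J}P_{ii}.$$
The last sum is at most $\tau''(|T|+|J|)\le\tau'\tau''|T|/(\tau'-\tau'')$. ∎

### A.3. Proof of Proposition 1

We use the cutting lemma ([10]; [11, Theorem 3.1]) in the following form.

*For every semialgebraic family and every $0<\beta<1$ there is $K(\beta)<\infty$ such that, for every layout $x$ of $m$ sensors, $\mathcal C_x$ splits into at most $K(\beta)$ groups, and the members of each group agree outside a set of at most $\beta m$ sensors.*

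The cited statement concerns distinct points and $m>1/\beta$. A dummy coordinate allows repeated points, and $2^{1/\beta}$ groups suffice for smaller $m$.

Given a configuration, repeat sensor $i$ exactly $\lceil tr_i\rceil$ times, with $t$ large. Apply the cutting lemma with $\beta=1/3$. In each group, the members agree on a set $J$ with $\sum_{i\in J}r_i\ge r/2$. Some group has probability at least $1/K(1/3)$. Let $z_i$, for $i\in J$, be its common values, and take $a_i=2z_i-1$ on $J$ and $a_i=0$ elsewhere. On this group,
$$\langle a,Z-p\rangle=\sum_{i\in J}|z_i-p_i|\ge r/2.$$
Thus $\bar\kappa\le2K(1/3)$.

For sign rank we adapt the argument of [1, Theorem 6]. By continuity, assume that the distribution is uniform on a list of more than $D$ supports, with repetitions. Perturb their vectors $w_S$ so that every $D$ are independent. Forster's theorem [15] states that, after an invertible linear map and normalization to unit length, such vectors satisfy $\mathbb E\,w_Sw_S^{\mathsf T}=I/D$.

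Apply the inverse transpose of this map to the $v_i$ and normalize them. Then $b_i=\langle w_S,v_i\rangle$ lies in $[-1,1]$ and has the sign of $2Z_i-1$. So
$$\mathbb E[(Z_i-p_i)b_i]\ge r_i\,\mathbb E|b_i|\ge r_i\,\mathbb Eb_i^2=r_i/D.$$
Let $\delta$ be the discrepancy. Applying (4.3) to each coordinate of $w_S$ and $v_i$, and then Cauchy–Schwarz, bounds the sum of the left sides by $2\delta r$. Hence $\delta\ge1/(2D)$. ∎

### A.4. Proof of Proposition 2

Define a $1$-periodic function $\chi$ as follows. For $0\le j<2^m$, it equals $(-1)^{b(j)}$ on $[j\varepsilon,(j+1)\varepsilon)$, where $b(j)$ is the sum of the binary digits of $j$. It vanishes on the rest of $[0,1)$.

For $w=(w_0,w')\in[0,1]\times[0,1]^m$, put
$$\chi_w(z_0,z')=\chi(z_0-\langle w',z'\rangle-w_0),\qquad S_w^\pm=\{\chi_w=\pm1\}\subseteq[0,1]^{m+1}.$$
Only boundedly many periods occur. So these sets, taken over all $w$, $\varepsilon$ and both signs, form a semialgebraic family.

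The Fourier coefficient $\widehat\chi(k)$ is the coefficient of $1_{[0,\varepsilon)}$ multiplied by $\prod_{l=0}^{m-1}(1-e^{-2\pi\mathrm ik2^l\varepsilon})$. Since $|1-e^{\mathrm i\phi}|^2\le2|\phi|$, we have $|\widehat\chi(k)|^2\le C_m\varepsilon^{m+2}|k|^m$.

Write a real function $u\in L^2([0,1]^{m+1})$ as $\sum_ku_k(z')e^{2\pi\mathrm ikz_0}$, and let $w$ be uniform. Parseval's identity in $w_0$ and Plancherel's theorem in $w'$ give
$$\mathbb E\langle u,\chi_w\rangle^2=\sum_{k\ne0}|\widehat\chi(k)|^2\int_{[0,1]^m}|\widehat{u_k}(-kw')|^2\,dw'\le\sum_{k\ne0}\frac{|\widehat\chi(k)|^2}{|k|^m}\|u_k\|_2^2\le C_m\varepsilon^{m+2}\|u\|_2^2.$$

Equivalently, the integral operator with kernel $\langle\chi_w,\chi_{\tilde w}\rangle$ has norm at most $C_m\varepsilon^{m+2}$. As the grid is refined, the Riemann sums for this kernel converge pointwise and boundedly, and hence in Hilbert–Schmidt norm. On all sufficiently fine grids we therefore have
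$$\mathbb E\langle X,1_{S_w^+}-1_{S_w^-}\rangle^2\le2C_m\varepsilon^{m+2}d\,\|X\|_2^2\qquad\text{for all }X\in\mathbb R^d.$$
The set $S_w^+\triangle S_w^-$ has volume $2^m\varepsilon$. So on fine grids it contains at least $\varepsilon d=2\Delta$ sensors with probability at least $3/4$.

A passive design does not depend on $w$. By (4.2), the mean of $\operatorname{TV}(\mathbb P_{S_w^+},\mathbb P_{S_w^-})$ is at most $(C_mn\rho d\,\varepsilon^{m+2}/2)^{1/2}$, which is at most $1/4$ when $c_m$ is small. No estimate is at distance less than $\Delta$ from two sets that are at least $2\Delta$ apart. The failure probability, averaged over $w$ and the sign, is therefore at least $\frac12(\frac34-\frac14)=\frac14$. ∎

### A.5. Proof of Proposition 3

Let $\Theta\ge0$ be the signal. Put $\rho=\theta_{\min}^2/\sigma^2$, $\beta=\eta/500$ and $K=K(\beta)$. We construct nested sets starting from $U_0=[d]$, and stop when $|U_j|\le(1+3\beta)k$.

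Apply the cutting lemma to the sensors in $U_j$. Form the union of the members of each group, and keep those unions of size at most $k+\beta|U_j|$. This gives at most $K$ candidates, one of which contains $S^*\cap U_j$.

For each candidate $T$, measure $\Theta(U_j\setminus T)/\theta_{\min}$ with noise level $\nu_j=\beta k2^{-j/2}/K$. Let $U_{j+1}$ be the candidate with the smallest observed value. One candidate has true value zero, so the number of active sensors lost in this step is at most twice the largest absolute noise term. Its expectation is at most $2K\nu_j$. The expected total loss is at most $7\beta k$.

By induction, $|U_j|\le(1+2\beta)k+\beta^jd$. Before stopping we also have $|U_j|>(1+3\beta)k$, and together these give $|U_j|\le2\beta^{j-1}d$. There are thus at most $C\log(2d)$ steps. By (4.1), applied to $\Theta/\theta_{\min}$, the number of measurements is at most
$$\sum_jK\Big(1+\frac{|U_j|}{\rho\nu_j^2}\Big)\le C'\log(2d)+\frac{C'd}{\rho k^2}.$$

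The final set $\widehat S$ satisfies $|\widehat S\triangle S^*|=|\widehat S|-k+2|S^*\setminus\widehat S|$, which has expectation at most $17\beta k$. It is at least $\eta k/3$ with probability below $1/8$. The repetition step of Section A.1 completes the proof. ∎
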